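# The Price of Myopic Budget Allocation for Crowdsourcing Labels on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The GraphOBA policies spend a labeling budget $T$ on a graph of $N$ instances by maximizing a stage-wise reward summed over all vertices. We determine how close this design can come to the optimal adaptive policy, measuring accuracy above random guessing. We assume binary labels, homophilic dependencies, a symmetric prior, a fixed distribution of worker reliability, and exact posteriors. The worst-case loss of GraphOBA-EXP is a factor $\Theta(\sqrt T)$, and GraphOBA-OPT can also lose $\Omega(\sqrt T)$. Raising each vertex's posterior margin to the power $1+1/\ln N$ in the reward reduces the loss to $O(\sqrt{\log N})$ on every such graph and for every budget. For $T\le N^{1/4}$, no convex vertex score satisfying a mild nondegeneracy condition improves on both guarantees. The best worst-case factor over these scores is $\Theta(\sqrt{\min\{T,\log N\}})$.

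## 1 INTRODUCTION

When instances are linked in a graph, one worker label carries information about many of them. A requester with a small budget must decide where that information is most useful. The optimal decisions solve a Bayesian Markov decision process that is too large to handle directly.

Kulkarni et al. [2023] propose two myopic policies. Both compute how the next label would change the total posterior accuracy of the graph. GraphOBA-EXP maximizes the expected change, and GraphOBA-OPT maximizes the more favorable of the two possible changes. Their analysis concerns consistency as the budget tends to infinity, while their experiments use fewer than two labels per vertex.

This leaves two questions. How far from optimal are these policies at a finite budget? How much of the gap can a different stage-wise reward close? Guessing already achieves accuracy $1/2$, so we compare policies by their gain over guessing. For homophilic graphs, in the model of Section 3, we obtain three results.

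1. GraphOBA-EXP always achieves an $\Omega(1/\sqrt T)$ fraction of the optimal gain. Each GraphOBA policy achieves only an $O(1/\sqrt T)$ fraction on some graph of size polynomial in $T$.
2. Changing one exponent in the reward guarantees an $\Omega(1/\sqrt{\log N})$ fraction. There is no restriction on degrees, cycles, or dependency strengths.
3. For $T\le N^{1/4}$, the better of these two guarantees is optimal, up to a constant, among expected stage-wise rewards built from nondegenerate convex scores.

## 2 RELATED WORKS

For independent instances, Chen et al. [2013] show that the knowledge gradient can stall because one more label cannot change a decision. Frazier and Powell [2010] study the underlying nonconcavity of the value of information. Our hard instances use this mechanism, applied to vertices that are never labeled. Hu and Frazier [2016] bound the optimal policy for independent instances.

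On graphs, GraphOBA-EXP is a noisy-label form of expected error minimization [Zhu et al., 2003, Jun and Nowak, 2016]. Optimizing the value of information is hard in general graphical models [Krause and Guestrin, 2009], and myopic rules can perform poorly [Chen et al., 2015]. Greedy guarantees usually rest on adaptive submodularity [Golovin and Krause, 2011], or on submodularity of variance reduction in Gaussian fields [Ma et al., 2013]. Classification accuracy lacks these diminishing returns. We know of no earlier finite-budget approximation ratio for either GraphOBA policy.

Our bound on the optimal policy compares information with a capacity. Evans et al. [2000] and Pemantle and Peres [2010] developed such comparisons on trees. To handle cycles we use random currents [Griffiths et al., 1970, Aizenman, 1982], the duplicated variables of Ginibre [1970], and the influence inequality of Ding et al. [2023]. The exponent $1+1/\ln N$ is a familiar device from $p$-norm algorithms [Gentile, 2003].

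## 3 PRELIMINARIES

### 3.1 PROBLEM FORMULATION

An *instance* consists of a graph $(V,E)$ with $|V|=N$, finite couplings $J_{uv}\ge0$, and a nonempty set $Q\subseteq V$ of vertices that may be labeled. The true labels $\ell\in\{\pm1\}^V$ have the ferromagnetic Ising law

$$\Pr(\ell)\propto\exp\Big(\sum_{uv\in E}J_{uv}\ell_u\ell_v\Big).$$

Write $\Sigma_{uv}=\mathbb E[\ell_u\ell_v]$.

Each vertex has an unobserved reliability $d_v\in[0,1]$. The reliabilities are i.i.d., independent of $\ell$, and have mean $\gamma>0$. Given $\ell$ and $d$, worker labels are independent, and each label of $v$ equals $+1$ with probability $\theta_v=(1+\ell_vd_v)/2$. Taking $d_v$ distributed as $|2\theta-1|$ with $\theta\sim\mathrm{Beta}(\alpha,\alpha)$ gives the symmetric Beta prior of Kulkarni et al. [2023].

We regard all worker labels as drawn in advance. Let $y_v$ be the first label of $v$, whether or not it is requested.

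A policy $\pi$ adaptively requests $T$ labels at vertices $v_0,\dots,v_{T-1}\in Q$. Let $\mathcal F_t$ contain its internal randomness and its first $t$ observations, and put $m_u^t=\mathbb E[\ell_u\mid\mathcal F_t]$. The Bayes decision labels $(N+\Gamma(\pi))/2$ vertices correctly in expectation, where

$$\Gamma(\pi)=\sum_{u\in V}\mathbb E|m_u^T|$$

is the *gain*. Let $\Gamma^*=\sup_\pi\Gamma(\pi)$. Each $\mathbb E|m_u^t|$ is nondecreasing in $t$, and the first label already gives $\Gamma(\pi)\ge\gamma$.

### 3.2 CORRELATION INEQUALITIES

We use the following facts about ferromagnetic Ising models. There is no external field unless one is mentioned.

- **(G)** Expectations of products of spins are nonnegative and nondecreasing in the couplings [see Ginibre, 1970].
- **(F)** Under arbitrary external fields, increasing functions have nonnegative covariance [Fortuin et al., 1971].
- **(L)** For any four vertices, not necessarily distinct [Lebowitz, 1974, Aizenman, 1982],
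$$-2\Sigma_{ad}\Sigma_{bc}\le\mathbb E[\ell_a\ell_b\ell_c\ell_d]-\Sigma_{ab}\Sigma_{cd}-\Sigma_{ac}\Sigma_{bd}-\Sigma_{ad}\Sigma_{bc}\le0.$$
- **(N)** The expectation of a product of $2j$ spins is at most the sum, over all pairings, of the products of pair correlations [Newman, 1975].
- **(D)** Under arbitrary external fields, possibly infinite away from $v$ [Ding et al., 2023, Theorem 1.1],
$$0\le\tfrac12\big(\mathbb E[\ell_u\mid\ell_v=1]-\mathbb E[\ell_u\mid\ell_v=-1]\big)\le\Sigma_{uv},$$
where $\Sigma_{uv}$ is the zero-field correlation.

### 3.3 STAGE-WISE POLICIES

A *score* is a continuous, even, convex function $\varphi$ on $[-1,1]$ with $\varphi(0)=0$. Convexity ensures that information has nonnegative expected value [DeGroot, 1962]. At each stage, the policy $\pi_\varphi$ selects a vertex $v\in Q$ maximizing

$$R_\varphi(v)=\sum_{u\in V}\Big(\mathbb E[\varphi(m_u^{t+1})\mid\mathcal F_t,v_t=v]-\varphi(m_u^t)\Big).$$

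Since $\max(p,1-p)=(1+|2p-1|)/2$, GraphOBA-EXP is $\pi_\varphi$ with $\varphi(x)=|x|$. GraphOBA-OPT uses the same score, but takes the larger total change over the two possible labels. Throughout, posteriors are exact, all candidates are evaluated, and ties are broken arbitrarily.

## 4 METHODOLOGY

Section 4.1 bounds the gain of an arbitrary policy using pair correlations. Section 4.2 bounds those correlations using the rewards of a myopic policy. Section 4.3 combines the two bounds.

### 4.1 A CEILING FOR EVERY POLICY

For $A\subseteq V$, let $I_u(A)=\mathbb E\big[\mathbb E[\ell_u\mid\ell_A]^2\big]$.

**Proposition 1.** *Suppose a policy requests $n_v$ labels of $v$ in expectation. For every $u$ and every partition $Q=A\cup A'\cup A''$,*

$$\mathbb E|m_u^T|\le\sqrt{I_u(A)}+\Big(\sum_{v\in A'}n_v\Sigma_{uv}^2\Big)^{1/2}+\sum_{v\in A''}n_v\Sigma_{uv}.$$

*Also, one label of $v$ changes $m_u^t$ by at most $2\Sigma_{uv}$.*

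To control the first term, define the capacity

$$\kappa_u(A)=\max\Big\{\frac{(\Sigma h)_u^2}{h^\top\Sigma h}:h\ge0,\ h\ne0,\ \operatorname{supp}h\subseteq A\Big\},\qquad\kappa_u(\emptyset)=0.$$

**Proposition 2.** *For all $u$ and $A$, $\ I_u(A)\le18\ln(2N)\,\kappa_u(A)$.*

These are proved in Appendices A and B, respectively.

### 4.2 WHAT A SMALL REWARD CERTIFIES

Fix a policy and a time $t$. For $u\in V$ and $v\in Q$, put

$$g_u=\mathbb E|m_u^t|,\qquad\Delta_{uv}=\mathbb E[\ell_u\mid\mathcal F_t,y_v]-m_u^t,\qquad a_{uv}=\mathbb E|\Delta_{uv}|.$$

If $v$ has already been labeled, then $\Delta_{uv}=0$.

**Proposition 3.** *Let $h\ge0$ be supported on $Q$ with $h^\top\Sigma h\le1/2$, and let $L=\sum_vh_vy_v$. Then*

$$\frac\gamma2(\Sigma h)_u\le\mathbb E[\ell_u\tanh L]\le g_u+\sum_vh_va_{uv}.$$

Thus, if a weighted vote predicts $u$ much better than the policy does, individual labels must still move the posterior of $u$. The proof is in Appendix A.

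### 4.3 APPROXIMATION GUARANTEES

**Theorem 1.** *On every instance, $\Gamma^*\le4\gamma^{-1}\sqrt T\;\Gamma(\text{GraphOBA-EXP})$.*

The score $|x|$ gives no expected reward for a movement that cannot cross zero. A little curvature rewards such movements.

**Theorem 2.** *Let $N\ge3$ and $\varphi(x)=|x|^{1+1/\ln N}$. On every instance with $N$ vertices and for every budget,*

$$\Gamma^*\le88\,\gamma^{-3/2}\sqrt{\ln(2N)}\;\Gamma(\pi_\varphi).$$

Both proofs select a stage whose expected reward is at most a $1/T$ fraction of the policy's gain. For Theorem 2, curvature turns this into a bound on the $a_{uv}$. Vertices with $a_{uv}$ much smaller than $\Sigma_{uv}$ have small capacity by Proposition 3. The remaining vertices are handled by the last two terms of Proposition 1. Appendix C gives the details.

## 5 HARD INSTANCES

All examples in this section are disjoint unions of cliques with $Q=V$. They work for every reliability distribution, and the policy that outperforms the myopic one is non-adaptive. The proofs are in Appendix D.

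### 5.1 THE TWO GRAPHOBA POLICIES

**Theorem 3.** *Let $T\ge2$.*

*(a) Some instance with $O(T^2/\gamma^2)$ vertices has $\Gamma^*\ge\frac15\sqrt T\;\Gamma(\text{GraphOBA-EXP})$.*

*(b) Some instance with $O(T^5/\gamma^2)$ vertices has $\Gamma^*\ge\frac\gamma3\sqrt T\;\Gamma(\text{GraphOBA-OPT})$.*

The two policies make opposite mistakes. GraphOBA-EXP abandons a large, weakly correlated community after one label. GraphOBA-OPT spends its whole budget on one community when it should visit many.

### 5.2 ARBITRARY SCORES

Let $\varphi'$ denote the right derivative. When $\varphi(\gamma)>0$, put $K_\varphi=\varphi(1)/\varphi(\gamma)$. This compares the score of certainty with the score after one label.

**Proposition 4.** *Let $\varphi(\gamma)>0$, let $1\le k\le T$ be an integer, and suppose that $0<s\le\gamma/(16k)$ satisfies*

$$\varphi'(8s)-\varphi'(2s)\le\frac{2\varphi(\gamma)}{\gamma k}.\tag{1}$$

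*For every $N\ge9T^2K_\varphi\big(1+\gamma/(16s)\big)$, some instance with $N$ vertices has $\Gamma^*\ge\frac{\gamma^2}{384}\sqrt k\;\Gamma(\pi_\varphi)$.*

The variance and entropy scores have $\varphi'(x)=O(x)$ near zero. They satisfy (1) with $k=T$ and $s$ of order $1/T$. For fixed $\gamma$, they therefore lose $\Omega(\sqrt T)$ on $O(T^3)$ vertices.

A general score has a bounded increase in slope to distribute among about $\log N$ scales. It must be nearly linear on one of them, which gives the following bound.

**Theorem 4.** *Let $T\le N^{1/4}$. Let $\varphi$ be any score, possibly depending on $N$, $T$ and the reliability distribution, with $\varphi(\gamma)>0$ and $K_\varphi\le N^{1/4}$. Some instance with $N$ vertices has*

$$\Gamma^*\ge\frac{\gamma^2}{2000}\sqrt{\min\{T,\ln N\}}\;\Gamma(\pi_\varphi).$$

The scores in Theorems 1 and 2 have $K_\varphi\le\gamma^{-2}$, so the upper and lower bounds match.

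**Corollary 1.** *Fix the reliability distribution. Let $N\ge\max\{3,\gamma^{-8}\}$ and $1\le T\le N^{1/4}$. Over the scores allowed in Theorem 4 and the instances with $N$ vertices,*

$$\inf_\varphi\ \sup_{\text{instances}}\ \frac{\Gamma^*}{\Gamma(\pi_\varphi)}=\Theta\Big(\sqrt{\min\{T,\log N\}}\Big),$$

*with constants depending only on $\gamma$.*

## 6 SCOPE OF THE ASSUMPTIONS

The guarantees extend to signed graphs that become homophilic when the two classes are exchanged on a subset of vertices, since this exchange preserves every $|m_u^t|$. That includes graphs whose edge signs come from a fixed labeling, as in the WebKB and Bitcoin experiments of Kulkarni et al. [2023]. Other signed graphs and asymmetric priors are not covered.

The policy of Theorem 2 uses the same two posterior updates per candidate as GraphOBA. Belief propagation performs them exactly on forests. We do not bound the additional error of loopy belief propagation or of sampling a few candidates per stage. Our ratios concern the gain over guessing, and they do not control the residual error when accuracy is close to one.

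## 7 CONCLUSION

On homophilic graphs with exact posteriors, both GraphOBA policies can miss the optimal gain by a factor of order $\sqrt T$, and this order is exact for GraphOBA-EXP. A slightly curved score reduces the factor to $O(\sqrt{\log N})$. In the range of Corollary 1, any further improvement in order requires more than a different nondegenerate convex score.

## A PROOFS OF PROPOSITIONS 1 AND 3

**Proof of Proposition 1.** Let $\mathcal H_t$ be generated by $\mathcal F_t$ and $\ell_A$, and put $X_u^t=\mathbb E[\ell_u\mid\mathcal H_t]$. Jensen's inequality gives $\mathbb E|m_u^T|\le\mathbb E|X_u^T|$ and $\mathbb E|X_u^0|\le\sqrt{I_u(A)}$.

The likelihood of the observations factors over vertices. Hence the law of $\ell$ given $\mathcal H_t$ is the original Ising model with external fields. Given $\mathcal H_t$ and $\ell_v$, a new label of $v=v_t$ is independent of the other true labels. By (D),

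$$X_u^{t+1}-X_u^t=\beta\,(X_v^{t+1}-X_v^t)$$

for an $\mathcal H_t$-measurable $\beta\in[0,\Sigma_{uv}]$. Both sides vanish if $\ell_v$ is already determined, in particular if $v\in A$.

The increment thus has absolute value at most $2\Sigma_{uv}$. With $A=\emptyset$, this is the second claim. The conditional second moment of the increment is at most $\Sigma_{uv}^2\operatorname{Var}(\ell_v\mid\mathcal H_t)\le\Sigma_{uv}^2$. For the first claim, sum the increments with $v_t\in A'$ in $L^2$, using orthogonality, and those with $v_t\in A''$ in $L^1$. ∎

**Proof of Proposition 3.** The pair $(\ell,y)$ is a ferromagnetic Ising model in which $y_v$ is attached to $\ell_v$ with coupling $\operatorname{artanh}\gamma$. If $\gamma=1$, identify the two spins. We have $\mathbb E[\ell_uL]=\gamma(\Sigma h)_u$ and $\mathbb EL^2\le h^\top\Sigma h\le1/2$.

The function $\tanh x-x+x^3/3$ is increasing. By (F) and then (L),

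$$\mathbb E[\ell_u\tanh L]\ge\mathbb E[\ell_uL]-\tfrac13\mathbb E[\ell_uL^3]\ge\mathbb E[\ell_uL](1-\mathbb EL^2).$$

This is the first inequality.

Given $\mathcal F_t$, the true labels and the unrequested first labels form a ferromagnet with external fields. Since $x-\tanh x$ is increasing, (F) gives

$$\operatorname{Cov}(\ell_u,\tanh L\mid\mathcal F_t)\le\operatorname{Cov}(\ell_u,L\mid\mathcal F_t)=\sum_vh_v\,\mathbb E[\Delta_{uv}y_v\mid\mathcal F_t].$$

Add $m_u^t\,\mathbb E[\tanh L\mid\mathcal F_t]\le|m_u^t|$ and take expectations. ∎

## B PROOF OF PROPOSITION 2

Fix $u$ and $A$. We may assume that $A\ne\emptyset$ and $u\notin A$, since $u\in A$ gives $I_u(A)=\kappa_u(A)=1$.

For $B\subseteq V$, let $\Sigma^B$ be the correlation matrix of the model induced on $B$, extended by zeros. Let $Z_B$ be its partition function, normalized as an average over spin configurations. Inequalities between matrices or vectors are entrywise.

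Let $\kappa^B$ be the maximum of $2(\Sigma^Bh)_u-h^\top\Sigma^Bh$ over $h\ge0$ supported on $A\cap B$. Optimizing the scale of $h$ shows that $\kappa^V=\kappa_u(A)$. The maximizer satisfies

$$(\Sigma^Bh)_v\ge\Sigma^B_{uv}\ \text{ for }v\in A,\text{ with equality if }h_v>0,\qquad(\Sigma^Bh)_u=\kappa^B.\tag{2}$$

In particular, $\Sigma^B_{uv}\ge h_v>0$ on the support of $h$.

We first bound $I_u(A)$ by a connection probability. We then bound that probability by deleting clusters in $O(\log N)$ rounds.

### B.1 RANDOM CURRENTS

A current on $B$ assigns a nonnegative integer $\mathbf n_e$ to each edge inside $B$ and has weight $\prod_eJ_e^{\mathbf n_e}/\mathbf n_e!$. Its sources are the vertices with odd total incident current. The currents with source set $\{a\}\triangle\{b\}$ have total weight $Z_B\Sigma^B_{ab}$.

For a pair of currents, *clusters* are the connected components formed by edges with positive total current. Let $\mathbf P_B$ be the law of two independent sourceless currents. Let $c_C\ge0$ be the total weight of sourceless pairs on $C$ that connect all of $C$. Then $C$ is a cluster with probability $c_CZ_{B\setminus C}^2/Z_B^2$. Given this event, the remaining currents have law $\mathbf P_{B\setminus C}$.

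The switching lemma [Griffiths et al., 1970, Aizenman, 1982] states that $Z_B^2\Sigma^B_{av}\Sigma^B_{vb}$ is the total weight of pairs with source sets $\{a\}\triangle\{b\}$ and $\emptyset$ in which $a$ is connected to $v$. Decomposing the complementary event according to the cluster $C(v)$ gives

$$\mathbf E_B\,\Sigma_{ab}^{B\setminus C(v)}=\Sigma^B_{ab}-\Sigma^B_{av}\Sigma^B_{vb},\qquad\mathbf P_B(a\leftrightarrow v)=(\Sigma^B_{av})^2.\tag{3}$$

**Lemma 1.** $I_u(A)\le\mathbf P_V(u\leftrightarrow A)$.

*Proof.* Put $B=V\setminus A$. Write $Z_B(f)$ and $\langle\cdot\rangle_f$ for the partition function and expectation on $B$ with external field $f$. For $f\ge0$, represent the field by edges to one extra vertex. Apply the second identity of (3) to $u$ and that vertex, and decompose over $C(u)$. This gives

$$1-\langle\ell_u\rangle_f^2=\sum_{C:\,u\in C\subseteq B}c_C\Big(\frac{Z_{B\setminus C}(f)}{Z_B(f)}\Big)^2.$$

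The coefficients $c_C$ do not depend on $f$. Both sides are real analytic, so the identity holds for every real $f$.

Take $f_v=\sum_{a\in A}J_{va}\ell_a$, so that $\langle\ell_u\rangle_f=\mathbb E[\ell_u\mid\ell_A]$. The probability of $\ell_A$ is $w(\ell_A)Z_B(f)/Z_V$, where $w$ is $2^{-|A|}$ times the Boltzmann weight of the edges inside $A$. Hence

$$\mathbb E\frac{Z_{B\setminus C}(f)}{Z_B(f)}=\frac{Z_{V\setminus C}}{Z_V}.$$

Jensen's inequality now gives

$$1-I_u(A)\ge\sum_{C:\,u\in C\subseteq B}c_C\frac{Z_{V\setminus C}^2}{Z_V^2}=\mathbf P_V(u\not\leftrightarrow A).\qquad∎$$

### B.2 ONE ROUND OF DELETION

**Lemma 2.** *For every $B$ there is a random subset of $A\cap B$, independent of the currents, such that deleting its clusters leaves a set $B'$ with*

$$\Pr(u\in B\setminus B')\le\tfrac12\kappa^B,\qquad\mathbb E\Sigma^{B'}_{uv}\le\tfrac34\Sigma^B_{uv}\quad(v\in A).$$

*Proof.* Assume $u\in B$, as the other case is trivial. Write $S=\Sigma^B$ and take $h$ from (2). Let $D$ be diagonal, with $D_{vv}=h_v/S_{uv}$ on the support of $h$ and zero elsewhere.

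Mark each $v$ independently at rate $D_{vv}$. Let $B_\tau$ be what remains after deleting the clusters of the vertices marked by time $\tau$. Put $X_\tau=S-\Sigma^{B_\tau}$ and $H_\tau=\mathbb EX_\tau$. By (G), $0\le X_\tau\le S$. By (3),

$$\frac{dH_\tau}{d\tau}=\mathbb E\big[(S-X_\tau)D(S-X_\tau)\big].$$

It follows that $H_\tau\le\tau SDS$. Dropping the nonnegative term $X_\tau DX_\tau$ then gives $dH_\tau/d\tau\ge SDS-2\tau SDSDS$.

By (2), column $u$ of both $SDS$ and $SDSDS$ equals $Sh$. Therefore, for all $v$,

$$(\tau-\tau^2)(Sh)_v\le(H_\tau)_{vu}\le\tau(Sh)_v.$$

Take $\tau=1/2$ and apply (2), noting that $(H_\tau)_{uu}=\Pr(u\notin B_\tau)$. ∎

### B.3 CAPACITY AFTER DELETION

**Lemma 3.** *For every $B\subseteq V$, $\ \kappa^B\le10\kappa^V$.*

*Proof.* Assume $\kappa^B>0$. Let $\psi$ and $\psi'$ be column $u$ of $\Sigma$ and of $\Sigma'=\Sigma^B$. Take $h$ from (2), with support $U$. Let $b$ be diagonal, with $b_v=h_v/\psi_v$ on $U$ and zero elsewhere. Define

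$$p=\max_{v\in U}\frac{(\Sigma b\psi')_v}{\psi_v}>0,$$

and let $w\in U$ attain the maximum. On $U$,

$$\Sigma'b\psi=\psi',\qquad\Sigma b\psi'\le p\psi.\tag{4}$$

The vector $\tilde h=b\psi'$ satisfies $\tilde h^\top\psi=\kappa^B$ and $\tilde h^\top\Sigma\tilde h\le p\kappa^B$. Thus $\kappa^V\ge\kappa^B/p$, and it suffices to show $p\le10$.

Consider two layers of spins on $V$. The layer $\sigma$ has couplings $J$. The layer $\sigma'$ has couplings $J'$, equal to $J$ inside $B$ and zero elsewhere. Join $\sigma_v$ to $\sigma'_v$ with coupling $\lambda b_v\ge0$, and write $\langle\cdot\rangle$ for expectation in this model.

*Step 1: comparing the layers.* We claim that

$$\langle\sigma'_u\sigma_w\rangle\le\langle\sigma_u\sigma_w\rangle.\tag{5}$$

Following Ginibre, put $\xi=(\sigma+\sigma')/2$ and $\eta=(\sigma-\sigma')/2$. The interaction along an edge $xz$ becomes

$$(J_{xz}+J'_{xz})(\xi_x\xi_z+\eta_x\eta_z)+(J_{xz}-J'_{xz})(\xi_x\eta_z+\eta_x\xi_z),$$

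which has nonnegative coefficients. The single-site weight $e^{\lambda b_v\sigma_v\sigma'_v}$ is invariant under changing the sign of either $\xi_v$ or $\eta_v$, so all its mixed moments are nonnegative. Expanding the edge exponentials gives $\langle\eta_u(\xi_w+\eta_w)\rangle\ge0$, which is (5).

*Step 2: upper bounds.* Let $M_\lambda$ be the correlation matrix of both layers. Let $\Lambda$ be the symmetric matrix with entry $b_v$ between the two copies of $v$ and zeros elsewhere. By (L), $dM_\lambda/d\lambda\le M_\lambda\Lambda M_\lambda$.

By (4), the series $Y_\lambda=\sum_{j\ge0}\lambda^j(M_0\Lambda)^jM_0$ converges when $z:=\lambda^2p<1$. It solves $dY/d\lambda=Y\Lambda Y$ with $Y_0=M_0$. Hence

$$\frac{d(M-Y)}{d\lambda}\le M\Lambda(M-Y)+(M-Y)\Lambda Y.$$

The coefficient matrices are nonnegative, so Grönwall's inequality applied to the positive part gives $M_\lambda\le Y_\lambda$. Summing the even or odd terms of the series with (4), we obtain, for $v\in U$,

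$$\langle\sigma_u\sigma_w\rangle\le\frac{\psi_w}{1-z},\qquad\langle\sigma'_u\sigma_v\rangle\le\frac{\lambda p\psi_v}{1-z},\qquad\sum_{x\in U}\langle\sigma_w\sigma'_x\rangle b_x\psi_x\le\frac{\lambda p\psi_w}{1-z}.\tag{6}$$

*Step 3: a lower bound.* The lower inequality in (L), followed by (G) and (6), gives

$$\frac d{d\lambda}\langle\sigma'_u\sigma_w\rangle\ge\sum_{v\in U}b_v\Big(\langle\sigma'_u\sigma'_v\rangle\langle\sigma_v\sigma_w\rangle-\langle\sigma'_u\sigma_v\rangle\langle\sigma'_v\sigma_w\rangle\Big)\ge p\psi_w\Big(1-\frac z{(1-z)^2}\Big).$$

Integrate from $0$ to $\lambda=1/(2\sqrt p)$, using $(1-z)^{-2}\le16/9$. Together with (5) and (6), this yields

$$\tfrac{23}{54}\sqrt p\,\psi_w\le\langle\sigma'_u\sigma_w\rangle\le\tfrac43\psi_w.$$

Thus $p\le(72/23)^2<10$. ∎

### B.4 COMPLETING THE PROOF

Start with currents of law $\mathbf P_V$ and apply Lemma 2 repeatedly. Given the first $j$ rounds, the currents on the remaining set $B_j$ have law $\mathbf P_{B_j}$. By Lemma 3, each round deletes $u$ with probability at most $5\kappa^V$.

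If $u\leftrightarrow A$, then either $u$ is deleted within $j$ rounds or it is connected to $A$ inside $B_j$. By (3), (G) and Lemma 2,

$$\mathbf P_V(u\leftrightarrow A)\le5j\kappa^V+\sum_{v\in A}\mathbb E\big[(\Sigma_{uv}^{B_j})^2\big]\le5j\kappa^V+(3/4)^j\sum_{v\in A}\Sigma_{uv}^2.$$

Each $\Sigma_{uv}^2$ in the sum is at most $\kappa^V$. With $j=\lceil\ln N/\ln(4/3)\rceil$, the right side is at most $(17.4\ln N+6)\kappa^V\le18\ln(2N)\kappa^V$. Lemma 1 completes the proof. ∎

## C PROOFS OF THEOREMS 1 AND 2

Let $\varphi$ be either of the two scores, and write $\Gamma=\Gamma(\pi_\varphi)$. Since $\varphi(x)\le|x|$, the expected rewards of the $T$ stages sum to at most $\Gamma$. Fix a stage $t<T$ whose expected reward is at most $\Gamma/T$. Use the notation of Section 4.2 at this stage, and put

$$r_{uv}=\mathbb E[\varphi(m_u^t+\Delta_{uv})-\varphi(m_u^t)]\ge0.$$

Given $\mathcal F_t$, the sum over $u$ of these differences has mean $R_\varphi(v)$ if $v$ is unlabeled, and zero otherwise. Either value is at most the reward of the selected vertex. Hence $\sum_ur_{uv}\le\Gamma/T$ for every $v\in Q$.

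Take any competing policy. Let $n_v$ be its expected label counts and $g_u^*$ its gain at $u$. With $\rho_u=\sum_vn_vr_{uv}$, we have

$$\sum_ug_u\le\Gamma,\qquad\sum_u\rho_u\le\Gamma.\tag{7}$$

**Proof of Theorem 1.** For $\varphi(x)=|x|$,

$$\gamma\Sigma_{uv}=\mathbb E[\ell_uy_v]\le\mathbb E|m_u^t+\Delta_{uv}|=g_u+r_{uv}.$$

Apply Proposition 1 to the competitor with $A=\emptyset$ and $A'=\{v\in Q:r_{uv}\le g_u\}$. This gives $g_u^*\le(2/\gamma)(\sqrt T\,g_u+\rho_u)$. Sum over $u$ and use (7). ∎

**Proof of Theorem 2.** Let $\delta=1/\ln N<1$ and $\bar g_u=g_u+1/N$. Note that $x^\delta\ge1/e$ for $x\ge1/N$.

*Small movements.* Since $\varphi''(x)=\delta(1+\delta)|x|^{\delta-1}$, Taylor's formula gives

$$\varphi(m+\Delta)-\varphi(m)-\varphi'(m)\Delta\ge\frac\delta2\,\frac{\Delta^2}{(|m|+|\Delta|)^{1-\delta}},$$

with the right side read as zero when $\Delta=0$. Take $m=m_u^t$ and $\Delta=\Delta_{uv}$, so that the linear term has mean zero. The Cauchy–Schwarz and Jensen inequalities give

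$$a_{uv}^2\le\frac{2r_{uv}}\delta\,\mathbb E\big[(|m|+|\Delta|)^{1-\delta}\big]\le\frac{2r_{uv}}\delta(g_u+a_{uv})^{1-\delta}.$$

Since $18e<49$,

$$a_{uv}\le8\bar g_u\quad\Longrightarrow\quad a_{uv}^2\le49\,\bar g_u\,r_{uv}\ln N.\tag{8}$$

*Large movements.* If $a_{uv}>8\bar g_u$, then Jensen's inequality gives

$$r_{uv}\ge(a_{uv}-g_u)^{1+\delta}-g_u\ge\Big(\frac7{8e}-\frac18\Big)a_{uv}\ge\frac{a_{uv}}6.\tag{9}$$

*Vertices with little remaining influence.* Let $A=\{v\in Q:a_{uv}\le\gamma\Sigma_{uv}/4\}$. For $h\ge0$ supported on $A$ with $h^\top\Sigma h=1/2$, Proposition 3 gives

$$\frac\gamma2(\Sigma h)_u\le g_u+\frac\gamma4(\Sigma h)_u.$$

Hence $\kappa_u(A)\le32g_u^2/\gamma^2$. By Proposition 2, $\sqrt{I_u(A)}\le24\gamma^{-1}\sqrt{\ln(2N)}\,g_u$.

*Combining the bounds.* For $v\in Q\setminus A$ we have $\Sigma_{uv}<4a_{uv}/\gamma$. Put such a vertex in $A'$ if $a_{uv}\le8\bar g_u$, and in $A''$ otherwise. Proposition 1 with (8) and (9) gives

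$$\gamma g_u^*\le24\sqrt{\ln(2N)}\,g_u+28\sqrt{\bar g_u\rho_u\ln N}+24\rho_u.$$

We have $\sum_u\bar g_u\le\Gamma+1\le2\Gamma/\gamma$. Summing over $u$ with (7) and Cauchy–Schwarz,

$$\sum_ug_u^*\le(48+28\sqrt2)\,\gamma^{-3/2}\sqrt{\ln(2N)}\;\Gamma,$$

and $48+28\sqrt2<88$. ∎

## D PROOFS FOR SECTION 5

A *$(W,s)$-clique* is a complete graph on $W\ge2$ vertices with a common coupling chosen so that distinct vertices have correlation $s$. By continuity, it exists for every $s\in(0,1)$. Its unlabeled vertices share one posterior mean. After its first label $y$, this mean is $\gamma sy$, and the labeled vertex has mean $\gamma y$.

Suppose $k\le W$ and $ks\le1$. Apply the first inequality of Proposition 3 with $h_v=1/(2\sqrt k)$ on $k$ vertices of the clique. Labeling those vertices once each gives a gain of at least

$$W\gamma s\sqrt k/4.\tag{10}$$

**Proof of Theorem 3(a).** Let $s=1/T$, $W_0=\lceil4/\gamma\rceil$ and $W=\lceil4T(TW_0+1)/\gamma\rceil$. Take one $(W,s)$-clique and $T$ copies of a $(W_0,1/2)$-clique. An untouched small clique is available at every stage and offers reward $\gamma(W_0+1)/2>2$.

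Suppose the large clique has received exactly one label, and consider requesting a second label in it. Let $u$ be any of its vertices other than the one or two queried. If the two labels disagree, symmetry gives $m_u=0$. If they agree, the martingale property shows that $m_u$ keeps its sign. Thus $u$ contributes zero expected reward, and the total reward is at most $2$.

GraphOBA-EXP therefore labels the large clique at most once. Its gain is at most $1+W\gamma s+TW_0\le\frac54W\gamma s$. Compare with (10) for $k=T$. ∎

**Proof of Theorem 3(b).** Let $s=\gamma/(32T^3)$ and $W=\lceil7T/(\gamma s)\rceil$. Take one $(2W,s)$-clique and $T$ copies of a $(W,s)$-clique.

Let $X$ be the set of labeled vertices in the large clique, so that $|X|\le T$. The likelihood of the labels at $x\in X$ is proportional to $1+\tau_x\ell_x$ with $|\tau_x|\le1$. A single label $y$ gives $\tau_x=\gamma y$. For an unlabeled vertex $u$ of this clique,

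$$m_u=\frac{\mathbb E\big[\ell_u\prod_{x\in X}(1+\tau_x\ell_x)\big]}{\mathbb E\big[\prod_{x\in X}(1+\tau_x\ell_x)\big]},$$

where the expectations are under the prior, with $\tau$ fixed.

Put $\varepsilon=e^{T^2s/2}-1\le T^2s\le1/2$. Expand the products and use (G) and (N). The denominator is within $\varepsilon$ of $1$, and the numerator is within $Ts\varepsilon$ of $s\sum_x\tau_x$. Consequently

$$\Big|m_u-s\sum_x\tau_x\Big|\le4T^3s^2=\gamma s/8.$$

At a fresh vertex, one of the two possible labels increases $|\sum_x\tau_x|$ by $\gamma$. At every stage, the large clique therefore offers optimistic reward at least

$$(2W-T)\tfrac34\gamma s-T\ge\tfrac32W\gamma s-2T>W\gamma s+1.$$

An untouched small clique offers at most $W\gamma s+1$. So GraphOBA-OPT spends its whole budget in the large clique.

Apply Proposition 1 to each vertex $u$ of that clique, with $A=\emptyset$ and $A''=\{u\}$. The gain is at most $2Ws\sqrt T+T\le3Ws\sqrt T$. Labeling each small clique once gains at least $TW\gamma s$. ∎

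**Proof of Proposition 4.** By continuity, choose $\rho\in(0,1)$ with $\varphi(\rho\gamma)\ge\varphi(\gamma)/2$. Set

$$W_0=\lceil8TK_\varphi\rceil,\qquad W=\Big\lfloor\frac{\gamma kW_0}{16s}\Big\rfloor\ge k^2W_0,\qquad q=\lfloor T/k\rfloor.$$

Take $q$ *weak* cliques of type $(W,s)$ and $T$ *strong* cliques of type $(W_0,\rho)$. Together they have at most $9T^2K_\varphi(1+\gamma/(16s))$ vertices. Add isolated vertices to reach $N$. At every stage, an untouched strong clique offers reward at least $W_0\varphi(\gamma)/2$.

Let $\mu$ be the common posterior mean of the unlabeled vertices in a weak clique. By Proposition 1, one label changes $\mu$ by at most $2s$.

Suppose $4s\le|\mu|\le6s$. After another label in this clique, $\mu$ has the same sign and absolute value in $[2s,8s]$. Its change has mean zero, so each vertex that remains unlabeled contributes at most $2s(\varphi'(8s)-\varphi'(2s))$ to the reward. There are at most $T$ other vertices in the clique, each contributing at most $\varphi(1)$. By (1), every candidate in this clique has reward at most

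$$\frac{4Ws\,\varphi(\gamma)}{\gamma k}+T\varphi(1)\le\frac38W_0\varphi(\gamma).$$

The policy never selects this clique again. Since $|\mu|$ starts at zero and cannot jump over $[4s,6s]$, it never exceeds $6s$.

Counting separately the unlabeled vertices of weak cliques, the labeled vertices, and the strong cliques,

$$\Gamma(\pi_\varphi)\le6sqW+T+TW_0\le\tfrac32TW_0.$$

On the other hand, we can label $k$ vertices in each weak clique. By (10), together with $Ws\ge\gamma kW_0/32$ and $qk\ge T/2$,

$$\Gamma^*\ge qW\gamma s\sqrt k/4\ge\gamma^2TW_0\sqrt k/256.$$

Dividing proves the claim. ∎

**Proof of Theorem 4.** If $\ln N<12$, the claimed factor is below $1$ and there is nothing to prove. Otherwise let

$$k=\min\{T,\lfloor(\ln N)/12\rfloor\}\ge\min\{T,\ln N\}/24.$$

For $j=1,\dots,k$, put $s_j=4^{-j}\gamma/(4k)$. The intervals $[2s_j,8s_j]$ are adjacent and lie in $(0,\gamma/2]$. By convexity,

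$$\sum_{j=1}^k\big(\varphi'(8s_j)-\varphi'(2s_j)\big)\le\varphi'(\gamma/2)\le2\varphi(\gamma)/\gamma.$$

Some $s_j$ therefore satisfies (1). The number of vertices required by Proposition 4 is at most

$$9T^2K_\varphi(1+k4^{k-1})\le N^{3/4}\,18^k\le N.$$

That proposition gives a ratio of at least $\gamma^2\sqrt k/384$, and $384\sqrt{24}<2000$. ∎
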